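# An Internal Model Principle for Optimal Data-Driven Prediction with Noisy Signal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact data record, Willems' lemma yields a best linear unbiased predictor whose error does not depend on the signal being predicted. This paper determines what replaces it when a persistently exciting record contains white Gaussian output noise, for plants of known order with generic observability indices. Suppose that the plant carries an exosystem signal of unrestricted amplitude, plus a transient. As the record length and, more slowly, the allowed transient grow, the minimax error converges to that of the unbiased predictor for the plant augmented with one copy of the exosystem per output. This is proved for every exosystem if the target is scalar and there are at least as many inputs as outputs, and for every quadratic loss if the exosystem has low order. Over all initial states, the effective order of a single-output plant doubles. One least-squares predictor attains all of these limits without being told the exosystem. Given a sufficiently accurate record, it also makes the tracking error of an unconstrained, nominally stable predictive controller ultimately bounded in mean square, independently of the reference amplitude.

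## I. Introduction

A data-driven predictive controller forecasts the plant output from a stored record and a short window of recent measurements. The record is usually collected once, with small test signals, and then used at set-points and states far from those of the experiment. A guarantee for the predictor should therefore hold whatever the size of the signal.

Smith, Abdalmoaty and Yin [1] give such a guarantee for an exact record. Starting from Willems' lemma [2], they derive the best linear unbiased estimate (BLUE) of the future output and its covariance. They interpret a noisy record as a model of higher order, but leave open which predictor is then optimal and how accurate it can be.

Most methods handle a noisy record by regression or regularisation [3]–[5]. Likelihood and mean-square criteria for combining the columns of the signal matrix are developed in [6], [7], and error bounds for particular predictors in [8]. The work in [9] derives a regulariser from the uncertainty in the predictor, and [10] gives Cramér–Rao limits for finite-horizon state feedback. These results do not provide matching upper and lower bounds that are uniform in the predicted trajectory.

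This paper gives such bounds, for plants of known order with generic observability indices, white Gaussian output noise, and a persistently exciting record.

- If the record has bounded power and the plant has no poles on the unit circle, one closed-form predictor is asymptotically locally minimax, uniformly over all inputs and initial states (Theorem 4).
- For large signals from an exosystem, the limiting minimax error is that of the BLUE for the plant augmented with an internal model. On the least favourable signals, any optimal predictor must behave like that BLUE. This main result, Theorem 5, requires either a low-order exosystem, or a scalar target and at least as many inputs as outputs.
- Over all initial states, the effective order changes from $n_x$ to $(n_y+1)n_x$ (Corollary 6). For single-output plants under the conditions of Theorem 4, affine predictors need an order that grows without bound with the size of the state (Theorem 7).

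The classical internal model principle [11] concerns exact regulation by a linear controller. Offset-free predictive control builds the model in by design [12], [13], and [14] finds it in trained reservoir computers. Here no disturbance acts on the plant and arbitrary nonlinear predictors are allowed. The internal model is forced by statistical optimality.

There are precedents for the doubling. An unknown frequency quadruples the variance of the end-point phase of a long tone [15]. Squared denominators govern output-error variances [16], and repeated internal models give robustness to an uncertain period [17]. The statistical tools used below are standard: bias compensation [18], one-step estimation and local minimax bounds [19], the van Trees identity [20], and hardest one-dimensional subproblems [21].

### A. Notation

The forward shift is $q$, so $(qw)(k)=w(k+1)$. Norms are Euclidean or spectral, $\|x\|_M^2=x^TMx$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The pseudoinverse of $M$ is $M^+$, and expectation is $\mathcal E$.

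For a random quantity, $Y=O(s)$ means that $(\mathcal E\|Y\|^j)^{1/j}\le C_js$ for every $j\ge1$. Constants $C$ may depend on the dimensions, the horizons, the quantities $\Theta,c_1,c_2$ below, and a bound on the coefficients of the exosystem polynomial. They never depend on the record length or on the predicted trajectory.

## II. Data-Driven Prediction

### A. Problem Formulation

The plant is linear and time-invariant, with $n_u\ge1$ inputs, $n_y$ outputs, and an observable realisation of known order $n_x\ge1$. A trajectory is written $w=(u,y)$. Its measurement is $\tilde w=(u,\tilde y)$, where

$$\tilde y(k)=y(k)+v(k).$$

The noise is i.i.d. zero-mean Gaussian with known nonsingular covariance. After a change of output coordinates, this covariance is $I$.

The record is a trajectory $w^d$ of length $K$. The window is a trajectory $w$ of length $T=T_p+T_f$, with past $w_p$ and future $w_f$. Their noises are independent. Inputs are deterministic until Section IV.

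**Problem 1 (Prediction from a noisy record).** Given $\tilde w^d$, $\tilde w_p$, $u_f$, and a weight $F$ with $\|F\|\le1$, find an estimate $\hat y_f$ with small risk

$$\mathcal R=\mathcal E\|F(\hat y_f-y_f)\|^2 .$$

Any measurable function of the data counts as a predictor.

### B. The Signal Matrix in Regression Form

Let $\ell=\lceil n_x/n_y\rceil$ and assume $T_p\ge\ell$. Take $\ell_1\ge\dots\ge\ell_{n_y}$ in $\{\ell-1,\ell\}$ with sum $n_x$. We consider the plants

$$y_i(k+\ell_i)=\varphi_i(k)^T\theta_i,\qquad i=1,\dots,n_y, \tag{1}$$

where $\varphi_i(k)$ lists the outputs $y_j(k+t)$, $0\le t<\ell_j$, and the inputs $u(k),\dots,u(k+\ell_i)$.

These are the plants for which the rows of the observability matrix belonging to $y_j(k+t)$, $0\le t<\ell_j$, form a basis [22]. They include every single-output plant and an open dense set of multi-output plants. The vector $\varphi_i(k)$ determines the state $x(k)$ linearly. The characteristic polynomial is denoted by $\chi$.

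Stack all equations (1) that fit inside a finite signal $w$. This gives

$$b(w)=\Phi(w)\theta ,$$

where $b$ and $\Phi$ are linear in $w$ and are formed from its Hankel matrices. Define $P(\theta)$ by

$$P(\theta)\eta=b(0,\eta)-\Phi(0,\eta)\theta .$$

We write $P_d$, $P_p$ and $P$ for lengths $K$, $T_p$ and $T$, and omit the argument at the true parameter.

Order the output samples by time and then by index. Apart from $n_x$ free initial samples, each is determined by (1) from the inputs and earlier samples. Hence

$$P=\begin{bmatrix}P_p&0\\P_{fp}&P_f\end{bmatrix},\qquad \Phi(w)=\begin{bmatrix}\Phi(w_p)\\ \Phi_f(w)\end{bmatrix},$$

with $P_p$ of full row rank and $P_f$ unit lower triangular. Put $W(\theta)=P_p(\theta)P_p(\theta)^T$.

Fix a bounded open set $\Theta$ of plants and constants $c_1,c_2>0$. A *scenario* is a triple $(\theta,w^d,w)$ in which $\theta\in\Theta$, both signals are trajectories of $\theta$, and the record is persistently exciting:

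**(A1)** $\Phi(w^d)^T\Phi(w^d)\succ c_1KI$.

Some results also require

**(A2)** $\|w^d\|^2<c_2K$, and no plant in the closure of $\Theta$ has a pole on the unit circle.

To avoid empty suprema, we assume that for each $K$ considered, every plant in $\Theta$ has a record satisfying the conditions in force with $2c_1$ and $c_2/2$ in place of $c_1$ and $c_2$. No bound is imposed on $w$.

### C. Exact Data and Internal Models

An exact, sufficiently exciting record determines the plant. The BLUE of [1] then selects the trajectory with input $u$ whose past output is closest to $\tilde y_p$, and returns its future.

Let $e$ be a real monic polynomial of degree $m$. It describes an exosystem: for example, $e=z-1$ generates set-points and $e=(z-1)^2$ generates ramps. The *augmented plant* is

$$e(q)\left[y_i(k+\ell_i)-\varphi_i(k)^T\theta_i\right]=0,\qquad i=1,\dots,n_y .$$

It contains one copy of the exosystem per output. It is again of the form (1), with indices $\ell_i+m$ and order $n_x+mn_y$.

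Let $\mathcal V_e$ be its space of free responses on the window, with basis matrix $\mathcal O$. If $T_p\ge\ell+m$, its BLUE $\hat y_f^e$ exists and has covariance

$$\Gamma_e=\mathcal O_f(\mathcal O_p^T\mathcal O_p)^{-1}\mathcal O_f^T,\qquad 
\|c\|_{\Gamma_e}=\max_{\eta\in\mathcal V_e,\ \|\eta_p\|\le1}c^T\eta_f . \tag{2}$$

Write $V_e(\theta)=\operatorname{tr}(F\Gamma_eF^T)$. The covariance found in [1] is $\Gamma_1$, the case $e=1$. Since $\mathcal V_1\subseteq\mathcal V_e$, we have $\Gamma_e\succeq\Gamma_1$.

## III. Optimal Multi-step Prediction

### A. Derivation of the Predictor

A Taylor expansion of the output in $\theta$ has a remainder proportional to $\|w\|$, so it gives no uniform bound. The following exact identity takes its place.

**Lemma 2.** Let $w=(u,y)$ be a trajectory of $\theta$. Then $(u,y+\eta)$ is a trajectory of $\theta+\delta$ if and only if

$$P(\theta+\delta)\eta=\Phi(w)\delta .$$

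Replacing $P(\theta+\delta)$ by $P(\theta)$ causes an error of order $\|\delta\|\|\eta\|$, however large $w$ is.

The record is reduced offline to a *summary* $(\theta^d,\hat J)$. Let $\Lambda=\mathcal E\{\Phi(0,v^d)^T\Phi(0,v^d)\}$, which is a known matrix, and compute

$$\theta^0=\left(\Phi(\tilde w^d)^T\Phi(\tilde w^d)-\Lambda\right)^{-1}\Phi(\tilde w^d)^Tb(\tilde w^d).$$

Set $\theta^0=0$ if this is undefined or has norm above $K$. The *crude summary* is $(\theta^0,\sqrt K I)$.

The *efficient summary* adds one Gauss–Newton step:

$$\begin{aligned}
\hat v&=P_d(\theta^0)^+\left(b(\tilde w^d)-\Phi(\tilde w^d)\theta^0\right),&
\hat X&=P_d(\theta^0)^+\Phi(u^d,\tilde y^d-\hat v),\\
\hat J&=\hat X^T\hat X,&\theta^d&=\theta^0+\hat J^{-1}\hat X^T\hat v .
\end{aligned}$$

It is replaced by $(0,I)$ unless $I\preceq\hat J\preceq K^2I$ and $\|\theta^d\|\le K$.

Put $X=P_d^+\Phi(w^d)$, so that $X^TX$ is the Fisher information of the record about $\theta$. The following conventions apply throughout.

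| Summary | Assumptions | $J$ | $\epsilon$ |
|---|---|---|---|
| crude | (A1) | $\sqrt K I$ | $K^{-1/4}$ |
| efficient | (A1), (A2) | $X^TX$ | $K^{-1/2}$ |

**Lemma 3.** For either summary, $\|J^{-1/2}\|\le C\epsilon$ and

$$J^{1/2}(\theta^d-\theta)=Z+O(\epsilon),\qquad 
\left(J^{-1/2}\hat JJ^{-1/2}\right)^{\pm1}=I+O(\epsilon).$$

For the crude summary $Z=0$. For the efficient summary, $Z$ is a standard Gaussian vector determined by the record noise.

### B. Optimal Multi-step Predictor

Online, solve one least-squares problem and then apply the BLUE:

$$\begin{aligned}
\hat\theta&=\arg\min_\vartheta\ \|\vartheta-\theta^d\|_{\hat J}^2+\|b(\tilde w_p)-\Phi(\tilde w_p)\vartheta\|^2_{W(\theta^d)^{-1}},\\
\hat y_f&=\text{the BLUE for the plant }\hat\theta .
\end{aligned}\tag{3}$$

This predictor is nonlinear in the past data and affine in $u_f$. It has no parameter to tune.

To describe its error, define the space

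$$\mathcal T=\{(\delta,\eta):P\eta=\Phi(w)\delta\},\qquad |(\delta,\eta)|^2=\|\delta\|_J^2+\|\eta_p\|^2 .$$

Let $L$ be the matrix of $(\delta,\eta)\mapsto\eta_f$ in an orthonormal basis of $\mathcal T$. Put $\Gamma=LL^T$ and $\gamma^2=1+\operatorname{tr}\Gamma$. Splitting $\eta_p$ orthogonally into $P_p^+\Phi(w_p)\delta$ and an element of $\ker P_p$ gives

$$\begin{aligned}
\Gamma&=\Gamma_1+D\left(J+\Phi(w_p)^TW^{-1}\Phi(w_p)\right)^{-1}D^T,\\
D&=P_f^{-1}\left(\Phi_f(w)-P_{fp}P_p^+\Phi(w_p)\right).
\end{aligned}\tag{4}$$

**Theorem 4.**

*a)* With either summary, in every scenario the predictor (3) satisfies

$$\mathcal E\{(\hat y_f-y_f)(\hat y_f-y_f)^T\}\preceq\Gamma+C\epsilon\gamma^2I .$$

*b)* Use the efficient summary, with (A1) and (A2), and let $K\ge C$. Every scenario belongs to a set $\mathcal N$ of plant, record and window triples that have the same inputs and have plants within $CK^{-1/3}$ of $\theta$, such that every predictor satisfies

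$$\sup_{\mathcal N}\mathcal R\ge\operatorname{tr}(F\Gamma F^T)-CK^{-1/3}\gamma^2,$$

while (3) satisfies $\sup_{\mathcal N}\mathcal R\le\operatorname{tr}(F\Gamma F^T)+CK^{-1/3}\gamma^2$.

For bounded signals, (4) tends to $\Gamma_1$ as $K\to\infty$. Its second term matters once the signals in the window are large enough to compete with the information $J$ in the record. The next result identifies the worst case.

### C. The Internal Model Principle

Let $\mathcal S(e,\rho)$ be the set of scenarios with $\|e(q)w\|\le\rho$ on the window. The exosystem signal is unrestricted, and $\rho$ bounds the departure from it in units of the noise standard deviation. Put

$$m_0=n_x+\lfloor n_x/n_y\rfloor+1 .$$

**Theorem 5.**

*a) Attainability.* Let $T_p\ge\ell+m$ and $1\le\rho\le1/\epsilon$. The predictor (3), which does not depend on $e$, satisfies

$$\mathcal R\le V_e(\theta)+C\epsilon\rho\quad\text{on }\mathcal S(e,\rho).$$

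*b) Necessity.* Let $T_p\ge\ell+m$. Suppose either that $m\le m_0$, or that $F$ is a single row and $n_u\ge n_y$. For every $K$, every $\rho>0$ and every predictor,

$$\sup_{\mathcal S(e,\rho)}\mathcal R\ \ge\ (1-C\rho^{-2})\sup_{\theta\in\Theta}V_e(\theta).$$

More precisely, for each $\theta$ in a dense subset of $\Theta$ there are probability distributions on $\mathcal S(e,\rho)$, indexed by an amplitude $\tau$, whose plants converge to $\theta$ as $\tau\to\infty$. Averaged over these distributions and the noise,

$$\bar{\mathcal E}\|F(\hat y_f-y_f)\|^2\ \ge\ (1-C\rho^{-2})V_e(\theta)+\tfrac12\bar{\mathcal E}\|F(\hat y_f-\hat y_f^e)\|^2-o(1). \tag{5}$$

The term $o(1)$ does not depend on the predictor.

*c) Past horizon.* Let $T_p<\ell+m$, and suppose that $m\le m_0$ or $n_u\ge n_y$. For every $K$, every predictor has worst-case mean-square error at least $\rho^2/C$ on $\mathcal S(e,\rho)$, already at the first future step.

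Under the conditions of b), the minimax risk therefore converges to $\sup_\Theta V_e$ as $\rho\to\infty$ with $\epsilon\rho\to0$. By (5), a predictor can approach $V_e(\theta)$ under these distributions only by approaching the internal-model BLUE in weighted mean square.

The proofs of b) and c) work for any positive noise variance in the record. With an exact record the risk $V_1$ is attainable. Whenever $\sup_\Theta V_e>\sup_\Theta V_1$, the noise-free result is thus not the limit of the noisy one.

**Corollary 6 (Order doubling).** Consider the scenarios with $\|u\|\le\rho$ and arbitrary initial state, where $1\le\rho\le1/\epsilon$. If $T_p\ge\ell+n_x$, then

$$\sup_\Theta V_\chi\ \le\ \inf_{\hat y_f}\sup\mathcal R\ \le\ \sup_\Theta V_\chi+C\epsilon\rho ,$$

where each plant is augmented with its own characteristic polynomial. The predictor (3) satisfies the upper bound. If $T_p<\ell+n_x$ and $F=I$, every predictor has infinite worst-case risk, for every $K$.

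For one output, $\Gamma_\chi$ is the covariance of [1] for the recursion $\chi(q)^2y=0$. The shortest usable past horizon rises from $n_x$ to $2n_x$.

### D. Affine Predictors

Call a predictor *affine* if it is affine in $\tilde y_p$, with coefficients that depend arbitrarily on the record and the inputs. Subspace predictors [3] and the predictor of [1] are affine, even if the record is first denoised.

**Theorem 7.** Let $n_y=1$ and $F=I$, and assume (A1) and (A2). Consider the scenarios with $u=0$ and $\|y_p\|\le K^\alpha$, where $\alpha>0$ and $2\alpha$ is not an integer. Put $r=\lceil2\alpha\rceil$. As $K\to\infty$, the minimax risk among affine predictors converges to $\sup_\Theta V_{\chi^{r-1}}$ if $T_p\ge rn_x$, and diverges otherwise.

The best affine predictor thus has the error of a model of order $n_x,2n_x,3n_x,\dots$ as the size of the state passes $K^{1/2},K,\dots$. The predictor (3) stops at $2n_x$.

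## IV. Signal Matrix Model Predictive Control

Since (3) is affine in $u_f$, it leads to a quadratic program. Let $y^\star$ be a reference generated by $e$, and let $Q$ and $R$ be positive definite.

**Problem 8 (Predictive tracking).** At each time, compute $\hat\theta$ from (3) and apply the first input of the solution to

$$\operatorname*{minimise}_{u_f}\quad\|\hat y_f-y_f^\star\|_Q^2+\|(e(q)u)_f\|_R^2 .$$

Here $(e(q)u)_f$ denotes the last $T_f$ samples of $e(q)u$ on the window. For set-points this is the usual penalty on input increments. The predictor contains no explicit disturbance model.

**Theorem 9.** Fix a plant $\theta$, a number $\kappa>0$, and $T_p\ge\ell+m$. Suppose that the loop in Problem 8 is asymptotically stable when $\hat\theta=\theta$ and the noise and reference are zero. Then there are $\epsilon_0>0$, $C_0$ and $\lambda<1$ with the following property.

Fix any summary with $\hat J\succeq\epsilon_0^{-2}I$ and $\|\theta^d-\theta\|_{\hat J}\le\kappa$. Let $w^\star=(u^\star,y^\star)$ be any plant trajectory with $e(q)w^\star=0$, and let $z_k$ be the past window of $w-w^\star$ at time $k$. For every initial condition,

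$$\left(\mathcal E\|z_k\|^2\right)^{1/2}\le C_0\left(1+\lambda^k\|z_0\|\right).$$

The constants do not depend on $w^\star$, and the controller does not know $u^\star$. By Lemma 3, the conditions on the summary hold with probability arbitrarily close to one if $\kappa$, and then $K$, are chosen large enough.

### A. Worked Examples

Consider one-step prediction for a first-order single-output plant with pole $p$. With exact data,

$$\Gamma_1=p^{2T_p}\Big/\sum_{k=0}^{T_p-1}p^{2k}.$$

For $p=0.8$ and $T_p=40$, this is below $10^{-8}$. With a noisy record and arbitrary set-points, the limit in Theorem 5 is $\Gamma_{z-1}$. This is at least $1/40$, because $\mathcal V_{z-1}$ contains the constants.

For an integrator, $\Gamma_1=1/T_p$. Over all initial states, a noisy record raises the limit to

$$\Gamma_\chi=\frac{4T_p+2}{T_p(T_p-1)} .$$

## V. Conclusions

Noise in the signal matrices does act like an increase in model order, and the results above identify the added dynamics. They are the dynamics of the signals that may be large, copied once per output. No finite record removes their cost in the worst case. A least-squares update on the current window attains the optimal error without advance knowledge of those signals.

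The analysis assumes a known order and noise covariance and no process noise. Its constants depend on the plant set and the horizons. Theorem 9 establishes boundedness for the unconstrained loop; it does not establish closed-loop optimality.

## Appendix

### A. Proof of Lemma 2 and Preliminaries

By linearity, the residual $b(w')-\Phi(w')(\theta+\delta)$ at $w'=(u,y+\eta)$ equals $P(\theta+\delta)\eta-\Phi(w)\delta$. This proves Lemma 2. $\square$

Call a $C^1$ function of $\vartheta$ *tame* if it and its gradient are polynomially bounded. By Hölder's inequality, a tame function satisfies $f(\theta+O(\epsilon))=f(\theta)+O(\epsilon)$.

On a window, $P(\vartheta)$ has a unit triangular maximal submatrix. Its right inverse $S(\vartheta)$, which sets the initial samples to zero, is therefore polynomial in $\vartheta$. The Cauchy–Binet formula gives $\det W\ge1$. Thus $W^{-1}$, $P_p^+$, $P_f^{-1}$ and the BLUE matrices are tame. The same holds for the augmented plant when $T_p\ge\ell+m$.

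Define

$$N(\delta)=I+S(\theta)\left(P(\theta+\delta)-P\right).$$

This matrix is unit lower triangular, so $N$ and $N^{-1}$ are causal and polynomial in $\delta$. Since $PN(\delta)=P(\theta+\delta)$, Lemma 2 becomes

$$(u,y+\eta')\text{ is a trajectory of }\theta+\delta\iff(\delta,N(\delta)\eta')\in\mathcal T. \tag{6}$$

For the record, define $N_d(\delta)=I+P_d^+(P_d(\theta+\delta)-P_d)$, which is invertible for small $\delta$. Each $(\delta,\eta)\in\mathcal T$ with $\delta$ small then gives a plant and two of its trajectories, with unchanged inputs:

$$\theta+\delta,\qquad y^d+N_d(\delta)^{-1}X\delta,\qquad y+N(\delta)^{-1}\eta . \tag{7}$$

The lower bounds in Theorems 4 b) and 5 b) use the following form of the van Trees argument.

**Lemma 10.** Let $Y=\mu(h)+v$, where $v$ is standard Gaussian and $\mu$ is $C^1$ on $[-a,a]^j$. Give $h$ the density $\omega(h)=\prod_i a^{-1}\cos^2(\pi h_i/2a)$. Suppose that an estimator $\hat t_0(Y)$ of $t(h)$ and a matrix $B$ satisfy

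$$\mathcal E\|\hat t_0-t(h)-B\mu'(h)^Tv\|^2\le\beta^2\quad\text{for all }h .$$

Then every estimator $\hat t(Y)$ satisfies

$$\bar{\mathcal E}\|\hat t-t\|^2\ge\bar{\mathcal E}\|\hat t_0-t\|^2+\tfrac12\bar{\mathcal E}\|\hat t-\hat t_0\|^2-2\left(\beta+\pi\|B\|_{\rm F}/a\right)^2 .$$

*Proof.* We may assume that the left side is finite. Put $g=\hat t-\hat t_0$, and let $s=\mu'(h)^Tv+\nabla\log\omega$ be the gradient in $h$ of the log joint density. As $\omega$ vanishes on the boundary, integration over $h$ gives $\bar{\mathcal E}\{g^TBs\}=0$. Hence

$$\bar{\mathcal E}\|\hat t-t\|^2=\bar{\mathcal E}\|\hat t_0-t\|^2+\bar{\mathcal E}\|g\|^2+2\bar{\mathcal E}\{g^T(\hat t_0-t-Bs)\}.$$

The vector $\nabla\log\omega$ has mean zero and covariance $\pi^2a^{-2}I$. So $\hat t_0-t-Bs$ has root mean square at most $\beta+\pi\|B\|_{\rm F}/a$. Now use $2xy\le x^2/2+2y^2$. $\square$

### B. Proof of Lemma 3

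In this proof write $\Phi=\Phi(w^d)$, $v=v^d$, $\Xi=\Phi(0,v)$ and $B=(\Phi^T\Phi)^{1/2}\succeq\sqrt{c_1K}I$. Let $G=(\Phi+\Xi)^T(\Phi+\Xi)-\Lambda$. Before truncation,

$$G(\theta^0-\theta)=\Phi^TP_dv+(\Xi^TP_dv+\Lambda\theta).$$

No equation in (1) has its left-hand sample among its regressors, so $\mathcal E\{\Xi^TP_dv\}=-\Lambda\theta$. The entries of $\Xi^TP_dv+\Lambda\theta$ and of $\Xi^T\Xi-\Lambda$ are thus centred Gaussian quadratic forms with bounded banded matrices. They are $O(\sqrt K)$.

Since $\Phi B^{-1}$ has orthonormal columns, $B^{-1}\Phi^T\Xi$ and $B^{-1}\Phi^TP_dv$ are $O(1)$. Therefore

$$B^{-1}GB^{-1}=I+O(K^{-1/2}),\qquad B^{-1}G(\theta^0-\theta)=O(1).$$

By Markov's inequality, a quantity that is $O(K^{-1/2})$ exceeds a fixed constant with probability smaller than every power of $1/K$. The truncations bound the summaries by powers of $K$, so these exceptional events do not affect the moment estimates, and we work outside them. We obtain $\delta_0:=\theta^0-\theta=O(K^{-1/2})$, which proves the crude case.

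Now assume (A2). Let $\mathsf P(z)$ be the polynomial matrix that acts on $y$ in (1). It is singular only at poles of the plant. Multiplication by $P_d^T$ is convolution with $\mathsf P$, so Parseval's identity gives

$$\sigma_{\min}(P_d)\ge\min_{|z|=1}\sigma_{\min}(\mathsf P(z))\ge1/C .$$

Thus $P_d(\vartheta)^+$ and its first two derivatives are bounded near $\bar\Theta$, uniformly in $K$. Also $C^{-1}KI\preceq J\preceq CKI$.

Put $P_0=P_d(\theta^0)$. Then $\hat v=P_0^+(P_0v-\Phi\delta_0)$, and the error of the smoothed record is

$$\eta'=v-\hat v=(I-P_0^+P_0)v+P_0^+\Phi\delta_0=O(1).$$

Here we used that $I-P_0^+P_0$ is within $O(K^{-1/2})$ of a fixed projector of rank $n_x$.

The smoothed record is a trajectory of $\theta^0$. By Lemma 2, $\eta=N_d(\delta_0)\eta'=\eta'+O(K^{-1/2})$ lies in the deterministic space $\ker P_d+\operatorname{range}X$, whose dimension is bounded. Expanding $P_0^+$ gives

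$$\hat X-X=\sum_i\delta_{0i}(\partial_iP_d^+)\Phi+P_d^+\Phi(0,\eta)+O(K^{-1/2}).$$

The first two terms combine boundedly many deterministic matrices of bounded norm, with $O(1)$ coefficients. Consequently $\hat X-X=O(1)$ and $(\hat X-X)^Tv=O(1)$. It follows that $\hat J=J+O(\sqrt K)$ and

$$\hat X^T\hat v=\hat X^Tv-\hat X^TP_0^+\Phi\delta_0=X^Tv-\hat J\delta_0+O(1).$$

So $\theta^d-\theta=\hat J^{-1}(X^Tv+O(1))$. Take $Z=J^{-1/2}X^Tv$. $\square$

### C. Proof of Theorem 4

*a)* Let $(\delta^\circ,\eta^\circ)$ minimise $\|J^{1/2}\delta-Z\|^2+\|\eta_p-v_p\|^2$ over $\mathcal T$. This is an orthogonal projection of a centred vector with covariance at most $I$. Hence $\mathcal E\{\eta_f^\circ\eta_f^{\circ T}\}\preceq\Gamma$.

Eliminating $\eta$ gives

$$\eta_p^\circ=v_p-P_p^+\left(P_pv_p-\Phi(w_p)\delta^\circ\right),\qquad 
\delta^\circ=\arg\min_\delta\|\mathcal A\delta-g\|_M^2,$$

where

$$\mathcal A=\begin{bmatrix}J^{1/2}\\ \Phi(w_p)\end{bmatrix},\qquad 
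g=\begin{bmatrix}Z\\P_pv_p\end{bmatrix},\qquad M=\operatorname{diag}(I,W^{-1}).$$

In the variable $\delta=\vartheta-\theta$, the objective in (3) is $\|H\mathcal A\delta-\hat g\|^2_{\hat M}$, where

$$H=\begin{bmatrix}I&0\\ \Phi(0,v_p)J^{-1/2}&I\end{bmatrix},\qquad 
\hat g=\begin{bmatrix}J^{1/2}(\theta^d-\theta)\\P_pv_p\end{bmatrix},$$

and $\hat M=\operatorname{diag}(J^{-1/2}\hat JJ^{-1/2},W(\theta^d)^{-1})$.

By Lemma 3, $M'=H^T\hat MH$ equals $M+O(\epsilon)$ and has inverse $O(1)$. Also $g'=H^{-1}\hat g=g+O(\epsilon)$. If $U$ is an orthonormal basis of $\operatorname{range}\mathcal A$, then $\hat\delta=\hat\theta-\theta$ satisfies

$$\mathcal A\hat\delta=U(U^TM'U)^{-1}U^TM'g'=\mathcal A\delta^\circ+O(\epsilon).$$

The bound does not depend on $U$, and therefore not on $w$. In particular, $\mathcal A\hat\delta=O(1)$ and $\hat\delta=O(\epsilon)$.

Let $y+\hat\eta$ be the output trajectory fitted by the BLUE for $\hat\theta$. Then

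$$\hat\eta_p=v_p-P_p(\hat\theta)^+\left(P_pv_p-\Phi(\tilde w_p)\hat\delta\right)=\eta_p^\circ+O(\epsilon).$$

By (6), $(\hat\delta,N(\hat\delta)\hat\eta)\in\mathcal T$. Since $N$ is causal, this point is within $O(\epsilon)$ of $(\delta^\circ,\eta^\circ)$ in the norm of $\mathcal T$. Every element of $\mathcal T$ satisfies $\|\eta\|\le\gamma|(\delta,\eta)|$. Thus

$$N(\hat\delta)\hat\eta=\eta^\circ+O(\epsilon\gamma),\qquad\eta^\circ=O(\gamma).$$

As $N(\hat\delta)^{-1}=I+O(\epsilon)$, we conclude that $\hat y_f-y_f=\eta_f^\circ+O(\epsilon\gamma)$. This proves a).

*b)* Let $h$ denote orthonormal coordinates on $\mathcal T$, and put $a=\epsilon^{-1/3}$. Let $\mathcal N$ be the image under (7) of the cube $|h_i|\le a$. Its plants are within $C\epsilon a=CK^{-1/3}$ of $\theta$.

Let $\mu(h)$ collect the noise-free outputs of the record and the past window, and let $t(h)$ be $F$ times the future output. Since $\|X\delta\|=\|\delta\|_J$, the matrix $U=\mu'(0)$ has orthonormal columns. From (7) and causality,

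$$\|\mu(h)-\mu(0)-Uh\|\le C\epsilon a^2,\qquad\|\mu'(h)-U\|\le C\epsilon a,$$

$$\|t(h)-t(0)-FLh\|\le C\gamma\epsilon a^2 .$$

Apply Lemma 10 with $\hat t_0=t(0)+FLU^T(Y-\mu(0))$, $B=FL$ and $\beta=C\gamma\epsilon a^2$. The total variance of $\hat t_0$ is $\operatorname{tr}(F\Gamma F^T)$ at every $h$, which gives the lower bound.

For the upper bound, take a member of $\mathcal N$ and mark its quantities by primes. Let $(\delta,\eta)$ be a unit vector of $\mathcal T'$. Since $\|X'-X\|\le Ca$, we have $\|\delta\|\le C\epsilon$ and $\|X\delta\|\le\|X'\delta\|+C\epsilon a$. The residual

$$\xi=P\eta-\Phi(w)\delta=(P-P(\theta'))\eta+\Phi(w'-w)\delta$$

has past part of norm at most $C\epsilon a$, and total norm at most $C\epsilon a(\gamma+\|\eta\|)$.

Hence $(\delta,\eta-S\xi)$ lies in $\mathcal T$ and has norm at most $1+C\epsilon a$. For large $K$ this gives first $\|\eta\|\le C\gamma$, and then

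$$|c^T\eta_f|\le\|c\|_\Gamma+C\epsilon a\gamma\quad\text{for all unit vectors }c .$$

Therefore $\Gamma'\preceq\Gamma+C\epsilon a\gamma^2I$. The members of $\mathcal N$ are scenarios after $\Theta$, $c_1$ and $c_2$ are slightly relaxed, so a) completes the proof. $\square$

### D. Proof of Theorem 5

*a)* For a unit vector $(\delta,\eta)\in\mathcal T$, apply $e(q)$ to each output's equations:

$$e(q)P\eta=\Phi(e(q)w)\delta .$$

The right side has norm at most $C\epsilon\rho$. The left side is the residual of $\eta$ in the augmented plant, whose equations have a bounded right inverse. So $\eta$ is within $C\epsilon\rho$ of $\mathcal V_e$. By (2), $\Gamma\preceq\Gamma_e+C\epsilon\rho I$. In particular $\gamma\le C$, and Theorem 4 a) applies.

For b) and c), take a plant that is controllable from its first input. If $m>m_0$, require also that $\chi$ is coprime to $e$. Such plants are dense in $\Theta$. Fix a record for this plant. We need two facts.

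*Fact 1. If $m\le m_0$, there is a trajectory $w^\circ$ with $e(q)w^\circ=0$ and $P\mathcal V_e\subseteq\operatorname{range}\Phi(w^\circ)$. If $e=\chi$, its input is zero.*

Let $\zeta$ be a scalar sequence with minimal polynomial $e$. In controller canonical form, set $x(k)=(\zeta(k),\dots,\zeta(k+n_x-1))$ and $u_1=\chi(q)\zeta$, and set the other inputs to zero. As sequences, the entries of $\varphi_i$ span the shifts $q^t\zeta$, $0\le t\le n_x+\ell_i$. Since $n_x+\ell_i\ge m-1$, these span $\ker e(q)$. For $\eta\in\mathcal V_e$, each output's part of $P\eta$ is the restriction of a sequence in $\ker e(q)$. This proves Fact 1.

*Fact 2. If $n_u\ge n_y$ and $\chi$ is coprime to $e$, then for each $\eta\in\mathcal V_e$ there is a trajectory $w^\circ$ with $e(q)w^\circ=0$ and $P\eta\in\operatorname{range}\Phi(w^\circ)$.*

For $i\le n_y$, let $u_i\in\ker e(q)$ extend the $i$th output's part of $P\eta$. Set any other inputs to zero. Then $e(q)x$ is a free state response. If $A$ is the state matrix, $e(A)$ is invertible, so the initial state can be chosen to make $e(q)x=0$. Finally, $u_i(k)$ is an entry of $\varphi_i(k)$. This proves Fact 2.

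*b)* Let $E_e=\mathcal O_f\mathcal O_p^+$ be the gain of $\hat y_f^e$ on $\tilde y_p$. Let $U$ be an orthonormal basis of the row space of $FE_e$, and put $B=FE_eU$. Then $FE_e=BU^T$ and $\|B\|_{\rm F}^2=V_e(\theta)$.

Let $\eta(h)$ be the element of $\mathcal V_e$ with past $Uh$. If $F$ is a row, $h$ has dimension at most one. Fact 1 or Fact 2 therefore gives one trajectory $w^\circ$, annihilated by $e(q)$, and a linear map $\delta_1$ with

$$P\eta(h)=\Phi(w^\circ)\delta_1(h)\quad\text{for all }h .$$

Apply (7) at the window $\tau w^\circ$ to $(\delta_1(h)/\tau,\eta(h))$, for $|h_i|\le a$. As $\tau\to\infty$, the changes in the plant and the record tend to zero, and the change in the window output tends to $\eta(h)$. All three limits hold in $C^1$ on the cube.

Since $\|\eta(h)\|\le Ca$, these scenarios lie in $\mathcal S(e,\rho)$ for large $\tau$ if $a=\rho/C$ with $C$ large enough.

The BLUE $\hat y_f^e$ is exact on $\tau w^\circ+(0,\eta(h))$, which is a trajectory of the augmented plant. Its weighted error is therefore $BU^Tv_p+o(1)$. With $\mu(h)$ again the noise-free record and past outputs, $\mu'(h)$ converges to $[\,0\ \ U^T]^T$.

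Lemma 10 applies with $\hat t_0=F\hat y_f^e$ and $\beta=o(1)$, and gives (5). The bound on the supremum follows because $V_e$ is continuous in $\theta$.

*c)* If $T_p<\ell+m$, all past output samples and the first future sample of output 1 are free initial samples of the augmented plant. Choose $\eta\in\mathcal V_e$ with that future sample equal to $a=\rho/C$ and all other free samples zero. Then $\eta_p=0$ and $\|\eta\|\le Ca$.

Perturb $\tau w^\circ$ in the direction $\eta$ as in b). The data distributions in the perturbed and unperturbed scenarios have total variation distance tending to zero. Their targets differ by $a+o(1)$. One of the two mean-square errors is thus at least $a^2/4-o(1)$. $\square$

### E. Proof of Corollary 6

The Cayley–Hamilton theorem gives $\|\chi(q)w\|\le C\|u\|$. The proof of Theorem 5 a), with $e=\chi$, then gives the upper bound.

For the lower bounds, take a plant controllable from its first input and use Fact 1 with $e=\chi$, noting that $n_x\le m_0$. All scenarios constructed in b) and c) have zero window input, so they are admissible for every $a$. Let $\tau\to\infty$ and then $a\to\infty$. When $T_p\ge\ell+n_x$, conclude by density and the continuity of $V_\chi$ in $\theta$. $\square$

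### F. Proof of Theorem 7

*Upper bound.* Let $\hat\chi$ be the characteristic polynomial of $\theta^0$, and use the BLUE for the recursion $\hat\chi(q)^ry=0$. Since $\chi(q)y=0$,

$$\hat\chi(q)^ry=(\hat\chi-\chi)(q)^ry=O(K^{\alpha-r/2}).$$

As $r>2\alpha$, tameness shows that the bias tends to zero in mean square. The variance tends to $V_{\chi^{r-1}}$. Both limits are uniform over $\Theta$.

*Lower bound.* Suppose that predictors $E\tilde y_p+c$ have worst-case risk at most $\bar R<\infty$ along a subsequence. Here $E$ and $c$ depend on the record and are independent of $v_p$. Averaging the risks at $y$ and $-y$ gives

$$\mathcal E\|E\|_{\rm F}^2+\mathcal E\|[E\ \ {-I}]y\|^2\le\bar R . \tag{8}$$

Fix $\theta\in\Theta$ and a record that satisfies (A1) and (A2) with the assumed margins. For $t=0,\dots,T$, replace $\chi$ by $\chi+tK^{-1/2}$. By (7), these plants have records with the same input whose outputs are within $C$ of $y^d$. For large $K$ they are admissible, and the likelihood ratios between the measured records have bounded second moments.

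Let the columns of $\Omega(s)$ be the first $T$ coefficients in the expansions at infinity of $z^j/(\chi(z)+s)$, $0\le j<n_x$. They are free responses for $\chi+s$, and they are polynomials in $s$ of degree at most $T$.

Let $\bar E$ be the mean of $E$ under $t=0$. Apply (8) to these columns scaled by $K^\alpha/C$, and change measure using the Cauchy–Schwarz inequality. This gives

$$\|[\bar E\ \ {-I}]\,\Omega(tK^{-1/2})\|\le C\bar R^{1/2}K^{-\alpha},\qquad t=0,\dots,T .$$

By polynomial interpolation in $t$,

$$\|[\bar E\ \ {-I}]\,\Omega^{(i)}(0)\|\le C\bar R^{1/2}K^{i/2-\alpha}\to0,\qquad i\le r-1 .$$

These derivatives correspond to the functions $z^j/\chi^{i+1}$, so their columns span the solutions of $\chi(q)^ry=0$ on the window.

By (8), $\|\bar E\|_{\rm F}^2\le\bar R$. Any limit point of $\bar E$ is therefore a linear unbiased predictor for this recursion, with total variance at most $\bar R$. No such predictor exists if $T_p<rn_x$. Otherwise the Gauss–Markov theorem gives $\bar R\ge V_{\chi^{r-1}}(\theta)$. $\square$

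### G. Proof of Theorem 9

Constants in this proof may depend on $\theta,\kappa,Q,R$ and $e$. Take $\epsilon_0\le1$. Comparing the objective in (3) at $\hat\theta$ and at $\theta$ gives, for every noise realisation,

$$\epsilon_0^{-1}\|\hat\delta\|+\|\Phi(\tilde w_p)\hat\delta\|\le C(1+\|v_p\|). \tag{9}$$

Let $\psi_k$ denote a quantity of the form $C(1+\|v_p(k)\|)^j$ with fixed $C$ and $j$, enlarged as necessary.

Each output's part of $\Phi(w^\star)\hat\delta$ obeys the recursion $e$ and has at least $m$ entries in the past. Since $w_p^\star=\tilde w_p-z_k-(0,v_p)$, inequality (9) gives

$$\|\Phi(w^\star)\hat\delta\|\le C\|\Phi(w_p^\star)\hat\delta\|\le\psi_k(1+\epsilon_0\|z_k\|).$$

Let $d_k$ be the error made by the BLUE for $\hat\theta$ on the noise-free trajectory $w^\star$. By Lemma 2 and tameness, $d_k$ obeys a bound of the same form.

Because $e(q)u^\star=0$, the solution of Problem 8 has the form

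$$u(k+1)-u^\star(k+1)=G_1(\hat\theta)\left(z_k+(0,v_p)\right)+G_2(\hat\theta)d_k .$$

The input penalty bounds the Hessian below independently of $\hat\theta$, so $G_1$ and $G_2$ are tame. The input deviation thus differs from the nominal feedback $G_1(\theta)z_k$ by at most $\psi_k(1+\epsilon_0\|z_k\|)$.

Choose a norm on past windows in which the nominal loop contracts by a factor $\lambda_0<1$. In this norm,

$$\|z_{k+1}\|\le(\lambda_0+\epsilon_0\psi_k)\|z_k\|+\psi_k .$$

The variables $\psi_k$ in one residue class modulo $T_p$ are independent. Hölder's inequality over the $T_p$ classes therefore bounds the $L^2$ norm of each product in the unrolled recursion by the product of the $L^{2T_p}$ norms of its factors.

Let $\bar\psi$ be the $L^{2T_p}$ norm of $\psi_k$, and choose $\epsilon_0$ so that $\lambda=\lambda_0+\epsilon_0\bar\psi<1$. Then

$$\left(\mathcal E\|z_k\|^2\right)^{1/2}\le\lambda^k\|z_0\|+\bar\psi/(1-\lambda).\qquad\square$$
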